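\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tG}{\tilde G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\dQ}{d\langle B\rangle}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Maximum principle and dynamic programming under dominated nonlinear
expectation in dimension one: sharper jet inclusions, and the classical
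relations for non-degenerate optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We relate the maximum principle (MP) to the dynamic
programming principle (DPP) for a scalar forward-backward control system with
$C^1$ coefficients and a compact convex control domain. The cost is evaluated by
a $\tG$-expectation dominated by a non-degenerate $G$-expectation, and $\tG$ need
be neither convex nor differentiable. First, suppose that the diffusion
coefficient is locally bounded away from zero along one optimal control. We prove
that the value function is then $C^{1,2}$ on the state interval before the
terminal time, and that the classical identities for the adjoint processes hold
under every member of an explicit nonempty class of probabilities. Second, with
no condition of this kind on the diffusion coefficient, we bound the first-order
jets of the value function by two adjoint processes, each of which satisfies the
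MP. For convex $\tG$ this contains the jet theorem of Li and Hu and can be
strictly sharper. If in addition the dynamics are affine and the costs are
convex, it gives the sub-jet exactly.

\section{Introduction}

A model with unknown volatility involves mutually singular probabilities, and
Peng's $G$-expectation $\hE=\sup_{P\in\cP}E_P$ treats them all at once. The same
construction gives a consistent nonlinear expectation $\tE$ for every function
$\tG$ dominated by $G$ (see \cite{Peng}). We consider the problem of minimizing
$Y_0^u$ subject to
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dX_s^u=h(s,X_s^u,u_s)\dQ_s+\sigma(s,X_s^u,u_s)dB_s,\quad X_0^u=x_0\in\R,\\[2pt]
Y_s^u=\tE_s\big[\Phi(X_T^u)+\int_s^Tg(r,X_r^u,Y_r^u,u_r)\dQ_r\big],
\end{array}\right.
\end{equation}
where $B$ is one-dimensional. Hu, Ji and Li \cite{HJL} proved the DPP for the
value function $V$ and every dominated $\tG$. The MP was obtained by Hu and Ji
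\cite{HJ} in the sublinear case (see \cite{LH3} for coupled systems) and by Li and
Hu \cite{LH1} in the convex case. It holds under a suitable reference probability.

Let $u^*$ be optimal, with trajectory $(X^*,Y^*)$. Under a linear expectation,
the adjoint processes of the standard control problem satisfy
\begin{equation}\label{classical}
p_t=V_x(t,X_t^*),\qquad q_t=V_{xx}(t,X_t^*)\sigma(t,X_t^*,u_t^*)
\end{equation}
when $V$ is smooth, and
$D_x^{1,-}V(t,X_t^*)\subseteq\{p_t\}\subseteq D_x^{1,+}V(t,X_t^*)$ in general; see
\cite{YZ}, and \cite{HJX,NSW} for recursive costs. Li \cite{Li} examined these
relations under $G$-expectation. For convex $\tG$, Li and Hu \cite{LH2} proved
two theorems. Their Theorem 3.1 gives (\ref{classical}) under a class of reference
probabilities, provided that $\tG'$, $V_{tx}$ and $V_{xxx}$ are continuous and
$V_{xx}$ has polynomial growth. Their Theorem 3.5 concerns any $P\in\cP$ under
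which $Y_t^*=V(t,X_t^*)$, and states that $P$-a.s.
\begin{equation}\label{old}
D_x^{1,-}V(t,X_t^*)\subseteq[\underline p_t,\bar p_t],\qquad
\bar p_t\in D_x^{1,+}V(t,X_t^*)\ \text{ if }\ \underline p_t=\bar p_t .
\end{equation}
Here $\underline p_t$ and $\bar p_t$ are the essential infimum and supremum of the
adjoint values $p_t^Q$ over all worst-case continuations $Q$ of $P$.

We keep the assumptions of \cite{LH2} on the coefficients, allow any dominated
$\tG$, and prove two results.

Theorem \ref{main1} replaces all the smoothness hypotheses on $V$ and $\tG$ by one
condition: $\sigma(s,X_s^*,u_s^*)$ is quasi-surely locally bounded away from zero.
Other controls may switch the noise off, so the HJB equation may be degenerate. We
show that $V$ is nevertheless a classical solution on the state interval, and that
(\ref{classical}) and the MP hold under \emph{every} probability in an explicit
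nonempty class. For convex $\tG$, this class is described by
$\dQ_s/ds\in2\partial\tG(\bar F(s,X_s^*,u_s^*))$, where $\bar F$ is the argument
of $\tG$ in the HJB equation. The closest earlier result for a non-differentiable
$\tG$ is \cite[Theorem 3.1 and Proposition 3.3]{Li}. It treats $\tG=G$ and allows
$g$ to depend on $z$, but it assumes that $V$ is smooth, that $h,\sigma$ are
bounded and that $\sigma$ is uniformly non-degenerate for all controls.

Theorem \ref{main2} needs no additional hypothesis. It gives two continuations
$Q^-$ and $Q^+$ of $P$ such that
\[
D_x^{1,-}V(t,X_t^*)\subseteq[p_t^{Q^-},p_t^{Q^+}],\qquad
[p_t^{Q^+},p_t^{Q^-}]\subseteq D_x^{1,+}V(t,X_t^*).
\]
Under each of them, the MP and the identity $Y_s^*=V(s,X_s^*)$ hold on all of
$[t,T]$. For convex $\tG$ they are also worst-case continuations, so (\ref{old})
follows. In Example \ref{ex1} the new interval is a point, whereas
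$\underline p_t<\bar p_t$ almost surely. For convex $\tG$, affine dynamics and
convex costs, the first inclusion is an equality.

There are three difficulties. The first is that a non-convex $\tE$ has no
representation by a penalty function, on which \cite{LH1,LH2} rest. We linearize
the difference of two processes instead, which requires only domination, and
combine this with the weak convergence and minimax method of \cite{HJ}. In Theorem
\ref{main2} the process we linearize is the value function along a perturbed
trajectory, and not the perturbed cost. This is what makes the interval smaller.
The second difficulty is that our non-degeneracy condition concerns one control
and not the equation. We show that it forces $V$ to solve a second equation, which
is uniformly parabolic. Regularity in one space variable, which goes back to
Kruzhkov \cite{Kru}, then applies. The third is that $\tG$ may have corners. We
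deal with them by extending the level set argument of \cite[Proposition 3.3]{Li}
to Sobolev functions.

Section 2 fixes the setting and lists the known results that we use. Section 3
contains the two theorems and two examples. The regularity result for the
uniformly parabolic equation is proved in the appendix.

\section{Preliminaries}

We follow \cite{Peng}. Let $B$ be the canonical process on
$\Omega_T=C_0([0,T];\R)$ and $\cF_t=\sigma(B_s:s\le t)$. The space $Lip(\Omega_t)$
consists of the bounded Lipschitz functions of finitely many $B_s$, $s\le t$. Fix
$0<\us\le\bar\sigma$ and $G(a)=\frac12(\bar\sigma^2a^+-\us^2a^-)$. The completion
of $Lip(\Omega_t)$ for the norm $\hE[|\cdot|^p]^{1/p}$ is $L_G^p(\Omega_t)$. The
adapted step processes with coefficients in these $Lip$ spaces form $M_G^0(t,T)$,
and $M_G^p(t,T)$ is their completion for $\hE[\int_t^T|\cdot|^pds]^{1/p}$. The
letter $C$ denotes constants whose value may vary.

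\begin{theorem}[\cite{DHP,Peng}]\label{rep}
There is a convex, weakly compact set $\cP$ of probabilities with
$\hE[\xi]=\max_{P\in\cP}E_P[\xi]$ for $\xi\in L_G^1(\Omega_T)$. For each such $\xi$,
the map $P\mapsto E_P[\xi]$ is weakly continuous on $\cP$. Under each $P\in\cP$,
$B$ is a martingale and $\dQ_s=\gamma_sds$ with $\us^2\le\gamma_s\le\bar\sigma^2$.
\end{theorem}

Throughout, $\tG:\R\to\R$ is any function such that
\begin{equation}\label{dom}
\tG(0)=0,\qquad \us^2(a-a')\le2(\tG(a)-\tG(a'))\le\bar\sigma^2(a-a')
\quad\text{for }a\ge a'.
\end{equation}
The operators $\tE_t:L_G^1(\Omega_T)\to L_G^1(\Omega_t)$ are generated by the
equation $u_t+\tG(u_{xx})=0$. They are monotone and time consistent, they commute
with the addition of elements of $L_G^1(\Omega_t)$, and
\begin{equation}\label{dom2}
\tE_t[\xi]-\tE_t[\xi']\le\hE_t[\xi-\xi'].
\end{equation}
We call $M$ an \emph{$\tE$-submartingale} if $M_s\in L_G^1(\Omega_s)$, the map
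$s\mapsto M_s$ is continuous in $L_G^1$, and $M_s\le\tE_s[M_r]$ for $s\le r$. In
the case of equality, $M$ is an \emph{$\tE$-martingale}. By \cite[Sections 4 and
5]{HJL}, examples are $\tE_s[\xi]$ and
\begin{equation}\label{mart}
\int_t^sZ_rdB_r+\frac12\int_t^s\eta_r\dQ_r-\int_t^s\tG(\eta_r)dr,
\qquad Z,\eta\in M_G^2(t,T).
\end{equation}

Let $\cP(t,P)$ be the convex, weakly compact set of all $Q\in\cP$ that agree with
$P$ on $\cF_t$. When $\tG$ is convex and $\xi\in L_G^1(\Omega_T)$, the worst-case
continuations of $P$ form the set
\[
\cP_\xi^*(t,P)=\{Q\in\cP(t,P):E_Q[\xi-\xi'|\cF_t]\ge\tE_t[\xi]-\tE_t[\xi']\
P\text{-a.s. for all }\xi'\in L_G^1(\Omega_T)\}.
\]
This is the definition in \cite{LH2} with the penalty function written out.

\begin{proposition}[{\cite[Proposition 3.3]{LH2}}]\label{worst}
Let $\tG$ be convex, for instance $\tG=G$. Then $\cP_\xi^*(t,P)$ is nonempty,
convex and weakly compact. Each of its elements $Q$ belongs to $\cP_\xi^*(s,Q)$ for
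all $s\in[t,T]$.
\end{proposition}

We use the minimax theorem in the following form.

\begin{theorem}[\cite{Fan}]\label{fan}
Let $\mathcal T\subseteq\cP$ be convex and weakly compact, let $\mathcal C$ be a
nonempty convex set, and let $f:\mathcal T\times\mathcal C\to\R$ be affine and
continuous in its first variable and convex in its second. If for each $z$ there is
a $Q$ with $f(Q,z)\ge0$, then one $Q$ has this property for all $z$.
\end{theorem}

The control domain $U\subset\R^m$ is nonempty, convex and compact, and
$\mathcal U[t,T]$ is the set of $U$-valued processes with components in
$M_G^2(t,T)$. The real functions $h,\sigma,g,\Phi$ are continuous and satisfy the
assumptions of \cite{LH2}:
\begin{description}
\item[(A1)] Their first derivatives in $(x,y,v)$ exist and are jointly continuous.
\item[(A2)] For some $L>0$, $|h_x|+|h_v|+|\sigma_x|+|\sigma_v|+|g_y|\le L$ and
$|g_x|+|g_v|+|\Phi_x|\le L(1+|x|+|v|)$.
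\end{description}
For $\xi\in\bigcap_pL_G^p(\Omega_t)$, let $(X^{t,\xi,u},Y^{t,\xi,u})$ solve
(\ref{sys}) on $[t,T]$ with $X_t=\xi$. All its moments are finite. If $Y,Y'$ solve
backward equations with terminal values $\eta,\eta'$ and generators $f,f'$ that are
$L$-Lipschitz in $y$, then (\ref{dom2}) and Gronwall's lemma give
\begin{equation}\label{stab}
\hE_t[|Y_s-Y_s'|]\le C\hE_t\Big[|\eta-\eta'|+\int_t^T|f-f'|(r,Y_r)dr\Big],
\qquad s\in[t,T].
\end{equation}
If $u$ depends only on the increments of $B$ after $t$, then $Y_t^{t,x,u}$ is a
constant. The value function $V(t,x)$ is the infimum of these constants. Put
\[
F(t,x,y,p,a,v)=\sigma^2(t,x,v)a+2h(t,x,v)p+2g(t,x,y,v).
\]

\begin{theorem}[\cite{HJL}]\label{dpp}
Assume (A1)--(A2).
\begin{description}
\item[(i)] $V$ is continuous, $V(T,\cdot)=\Phi$, and
$|V(t,x)-V(t,x')|\le C(1+|x|+|x'|)|x-x'|$.
\item[(ii)] Let $X=X^{t,\xi,u}$ and $r\in[t,T]$. If $y$ solves the backward
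equation along $(X,u)$ on $[t,r]$ with $y_r=V(r,X_r)$, then $V(t,\xi)\le y_t$. In
particular, $V(t,\xi)\le Y_t^{t,\xi,u}$.
\item[(iii)] $V$ is a viscosity solution of
$V_t+\min_{v\in U}\tG(F(t,x,V,V_x,V_{xx},v))=0$.
\end{description}
\end{theorem}

In \cite{HJL}, $\Phi$ and $g$ are Lipschitz, and (ii) is obtained by applying
Theorem 4.5 there to the terminal function $V(r,\cdot)$ and using the DPP. To pass
to (A2), replace $x$ by $(-n)\vee x\wedge n$ in $\Phi$ and $g$. By (\ref{stab})
this changes $Y_t^{t,\xi,u}$ by at most $C(1+|\xi|^3)/n$, uniformly in $u$. Hence
continuity, (ii) and (iii) persist in the limit. The Lipschitz bound follows
directly from (\ref{stab}).

From now on (A1)--(A2) hold and $u^*$ is an optimal control. Thus
$Y_0^*=V(0,x_0)$ and $Y_s^*\ge V(s,X_s^*)$. Set
\[
\tilde\cP_t^*=\{P\in\cP:Y_t^*=V(t,X_t^*)\ P\text{-a.s.}\},\qquad
\xi_t^*=\Phi(X_T^*)+\int_t^Tg(s,X_s^*,Y_s^*,u_s^*)\dQ_s,
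\]
and, for convex $\tG$, $\cP^*(t,P)=\cP^*_{\xi_t^*}(t,P)$. We write $h_x(s)$,
$g_y(s)$ and so on for derivatives evaluated along $(X^*,Y^*,u^*)$. Under each
$Q\in\cP$, in the usual augmentation of the filtration, the adjoint equation
\begin{equation}\label{adj}
dp_s=-\{[h_x(s)+g_y(s)]p_s+\sigma_x(s)q_s+g_x(s)\}\dQ_s+q_sdB_s+dN_s,
\qquad p_T=\Phi_x(X_T^*),
\end{equation}
has a unique square integrable solution with $N$ a martingale orthogonal to $B$ and
$N_0=0$ (see \cite{EH}). We put $p_t^Q=E_Q[p_t|\cF_t]$, which is the adjoint value
used in \cite{LH2}. With $H_v(s)=h_v(s)p_s+\sigma_v(s)q_s+g_v(s)$, we say that
\emph{the MP holds on $[t,T]$ under $Q$} if
\begin{equation}\label{MP}
H_v(s)(v-u_s^*)\ge0\quad\text{for all }v\in U,\quad
ds\otimes Q\text{-a.e. on }[t,T]\times\Omega_T.
\end{equation}
Let $\Lambda_s^*=\exp(\int_t^sg_y(r)\dQ_r)$. If $w$ is bounded and
\begin{equation}\label{var}
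d\hat X_s=[h_x(s)\hat X_s+h_v(s)w_s]\dQ_s+[\sigma_x(s)\hat X_s+\sigma_v(s)w_s]dB_s,
\qquad\hat X_t\in L_G^2(\Omega_t),
\end{equation}
then It\^o's formula for $\Lambda^*p\hat X$ gives
\begin{multline}\label{dual}
E_Q\Big[\Lambda_T^*\Phi_x(X_T^*)\hat X_T
+\int_t^T\Lambda_s^*[g_x(s)\hat X_s+g_v(s)w_s]\dQ_s\Big|\cF_t\Big]\\
=p_t^Q\hat X_t+E_Q\Big[\int_t^T\Lambda_s^*H_v(s)w_s\dQ_s\Big|\cF_t\Big].
\end{multline}

\section{Main results}

Both theorems rely on the next three propositions. The first takes the place of
the representation of a convex expectation.

\begin{proposition}\label{lin}
Let $M$ be an $\tE$-submartingale and $M'$ an $\tE$-martingale on $[t,T]$, and let
$P\in\cP$. Then $M-M'$ is a $Q$-submartingale for some $Q\in\cP(t,P)$. If $\tG$ is
convex, one such $Q$ works for all $\tE$-martingales $M'$.
\end{proposition}

\begin{proof}
Take a dyadic partition $t=s_0<\dots<s_n=T$ and put $Q_{-1}=P$. Proposition
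\ref{worst} for $G$, with $\xi'=0$, gives successively $Q_i\in\cP(s_i,Q_{i-1})$ with
\[
E_{Q_i}[M_{s_{i+1}}-M'_{s_{i+1}}|\cF_{s_i}]\ge
\hE_{s_i}[M_{s_{i+1}}-M'_{s_{i+1}}]\ge M_{s_i}-M'_{s_i},
\]
where the second inequality follows from (\ref{dom2}). If $\tG$ is convex, choose
$Q_i\in\cP^*_{M_{s_{i+1}}}(s_i,Q_{i-1})$ instead. The inequality between the outer
terms then holds for all $M'$.

The measure $Q=Q_{n-1}$ agrees with $Q_i$ on $\cF_{s_{i+1}}$. Therefore
\begin{equation}\label{test}
E_Q[\varsigma(M_r-M_r'-M_s+M_s')]\ge0,\qquad0\le\varsigma\in Lip(\Omega_s),
\end{equation}
for all partition points $s<r$. Refine the partition and take a weak limit point.
By Theorem \ref{rep} it satisfies (\ref{test}) at all dyadic points, and by
continuity in $L_G^1$ at all $s<r$.
\end{proof}

The second is a form of the discounting argument in \cite[Theorem 4.4]{LH1}.

\begin{proposition}\label{disc}
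Let $Q\in\cP$, and let $A_s=R_s+\int_t^s(b_rR_r+f_r)\dQ_r$ be a $Q$-submartingale
that is continuous in $L^1(Q)$. Here $R,b,f$ are progressive, $|b|\le L$, and $R,f$
are $ds\otimes Q$-integrable. Put $\Lambda_s^b=\exp(\int_t^sb_r\dQ_r)$. Then $R$
has a c\`adl\`ag version, and for each stopping time $\tau$ with values in $[t,T]$,
\[
R_t\le E_Q\Big[\Lambda_\tau^bR_\tau+\int_t^\tau\Lambda_r^bf_r\dQ_r\Big|\cF_t\Big].
\]
\end{proposition}

\begin{proof}
By continuity in $L^1(Q)$, $A$ has a version that is a c\`adl\`ag submartingale in
the usual augmentation. Integration by parts gives
$\Lambda^bR+\int_t^\cdot\Lambda^bf\,\dQ=R_t+\int_t^\cdot\Lambda^bdA$. The paths of
$\Lambda^b$ are uniformly Lipschitz, so summation by parts shows that the Riemann
sums $\sum_i\Lambda^b_{s_i}(A_{s_{i+1}}-A_{s_i})$ converge in $L^1(Q)$. Since
$\Lambda^b>0$, the process $\int_t^\cdot\Lambda^bdA$ is a submartingale. Optional
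sampling completes the proof.
\end{proof}

For a fixed $t$, we use the following notation from now on:
\begin{equation}\label{not}
R_s=V(s,X_s^*)-Y_s^*\le0,\quad
b_s=\int_0^1g_y(s,X_s^*,Y_s^*+\alpha R_s,u_s^*)d\alpha,\quad
\Lambda=\Lambda^b,\quad M_s^*=\tE_s[\xi_t^*].
\end{equation}

\begin{proposition}\label{sub}
\begin{description}
\item[(i)] For $X=X^{t,\xi,u}$, the process
$M_s=V(s,X_s)+\int_t^sg(r,X_r,V(r,X_r),u_r)\dQ_r$ is an $\tE$-submartingale. We
denote it by $M^0$ when $(X,u)=(X^*,u^*)$.
\item[(ii)] Let $P\in\tilde\cP_t^*$ and $Q\in\cP(t,P)$. If $M^0-M^*$ is a
$Q$-submartingale, then $Q\in\tilde\cP_s^*$ for all $s\in[t,T]$. In particular,
every $\tilde\cP_s^*$ is nonempty.
\end{description}
\end{proposition}

\begin{proof}
(i) The map $r\mapsto V(r,X_r)$ is continuous in $L_G^1$. Let $\omega$ be its
modulus of continuity, and divide $[s,s']$ into intervals $[s_i,s_{i+1}]$ of length
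$\delta$. The process $y$ of Theorem \ref{dpp}(ii) on $[s_i,s_{i+1}]$ satisfies
$\hE[|y_r-V(r,X_r)|]\le\omega(\delta)+C\delta$, by (\ref{dom2}). Replacing $y_r$ by
$V(r,X_r)$ in the generator, we get
\[
\hE[(M_{s_i}-\tE_{s_i}[M_{s_{i+1}}])^+]\le C\delta(\omega(\delta)+\delta).
\]
Time consistency and (\ref{dom2}) allow us to add these errors. Thus
$\hE[(M_s-\tE_s[M_{s'}])^+]\le C(\omega(\delta)+\delta)$, and we let $\delta\to0$.

(ii) We have $M^0-M^*=R+\int_t^\cdot bR\,\dQ$, so Proposition \ref{disc} gives
$0\le E_Q[\Lambda_sR_s]$. Since $R_s\le0$, it vanishes $Q$-a.s. For the last claim,
use Proposition \ref{lin} with $t=0$.
\end{proof}

The first theorem requires a condition on the optimal control.
\begin{description}
\item[(A3)] There are an open interval $I\subseteq\R$ and a continuous function
$c:I\to(0,\infty)$ such that, almost surely under every $P\in\cP$, $X_s^*\in I$ for
all $s\in[0,T]$ and $|\sigma(s,X_s^*,u_s^*)|\ge c(X_s^*)$ for a.e. $s$.
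\end{description}
It holds with $I=\R$ if $\sigma$ has no zero. It holds with $I=(0,\infty)$ if
$x_0>0$, $h$ and $\sigma$ vanish at $x=0$, and $\sigma\ne0$ for $x>0$. It also
holds in \cite[Example 3.8]{LH2}, where $\sigma=v\in[0,1]$ and $u^*=1/2$.

Wherever $V$ is $C^{1,2}$, put
\[
\bar F(t,x,v)=F(t,x,V(t,x),V_x(t,x),V_{xx}(t,x),v),\qquad
\mu(t,x)=\min_{v\in U}\bar F(t,x,v),
\]
so that $V_t+\tG(\mu)=0$. Let $\underline\Gamma(a)$ and $\overline\Gamma(a)$ be the
lower and upper limits of $2(\tG(a')-\tG(a))/(a'-a)$ as $a'\to a$, and let
$\Gamma(a)=[\underline\Gamma(a),\overline\Gamma(a)]$. Then $\Gamma(a)=\{2\tG'(a)\}$
where the derivative exists, and $\Gamma=2\partial\tG$ for convex $\tG$.

\begin{theorem}\label{main1}
Let $\tG$ satisfy (\ref{dom}), let $u^*$ be optimal, and assume (A1)--(A3). Fix
$t\in[0,T)$ and $P\in\tilde\cP_t^*$.
\begin{description}
\item[(i)] $V\in C^{1,2}([0,T)\times I)$, the function $V_x$ is continuous on
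$[0,T]\times I$, and the weak derivatives $V_{tx}$, $V_{xxx}$ belong to
$L^2_{loc}([0,T)\times I)$.
\item[(ii)] Let $\bar\cP(t,P)$ be the set of all $Q\in\cP(t,P)$ such that,
$ds\otimes Q$-a.e. on $[t,T]\times\Omega_T$,
\begin{gather}
\gamma_s\in\Gamma(\bar F(s,X_s^*,u_s^*)),\label{R1}\\
Y_s^*=V(s,X_s^*),\qquad\bar F(s,X_s^*,u_s^*)=\mu(s,X_s^*).\label{R2}
\end{gather}
This set is nonempty. Under every $Q\in\bar\cP(t,P)$, the MP holds on $[t,T]$, and
the solution of (\ref{adj}) is given on $[t,T]$ by
\begin{equation}\label{id}
p_s=V_x(s,X_s^*),\qquad q_s=V_{xx}(s,X_s^*)\sigma(s,X_s^*,u_s^*),\qquad N_s=N_t.
\end{equation}
\item[(iii)] If $\tG$ is convex, every $Q\in\cP(t,P)$ that satisfies (\ref{R1})
also satisfies (\ref{R2}) and belongs to $\cP^*(t,P)$.
\end{description}
\end{theorem}

\begin{proof}
We begin with an inequality that holds for any initial time $t$ and any $P\in\cP$.
Let $\phi\in C^{1,2}([0,T]\times\R)$ have compact support and let
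$\zeta\in M_G^0(t,T)$. Evaluating $\phi$ and its derivatives at $(s,X_s^*)$, put
\[
R_s^\phi=\phi-Y_s^*,\qquad
\pi_s=\tfrac12\zeta_s\gamma_s-\phi_t
-\tG\big(F(s,X_s^*,\phi,\phi_x,\phi_{xx},u_s^*)+\zeta_s\big).
\]
Define $\Lambda^\phi$ as $\Lambda$ in (\ref{not}), with $R^\phi$ in place of $R$. By
It\^o's formula and (\ref{mart}), the process
$\phi(s,X_s^*)+\int_t^sg(r,X_r^*,\phi,u_r^*)\dQ_r+\int_t^s\pi_rdr$ is an
$\tE$-martingale. Compare it with $M^*$ by Propositions \ref{lin} and \ref{disc}.
We obtain $Q\in\cP(t,P)$ such that, for all stopping times $\tau$ in $[t,T]$,
\begin{equation}\label{key}
R_t^\phi\le E_Q\Big[\Lambda_\tau^\phi R_\tau^\phi
+\int_t^\tau\Lambda_s^\phi\pi_sds\Big|\cF_t\Big].
\end{equation}
By right continuity, $R_\tau^\phi\le(\phi-V)(\tau,X_\tau^*)$. The rest of the proof
has eight steps.

\medskip
Step 1: The optimal state has full support in $I$.

Let $P\in\cP$, $t_0\in(0,T]$ and $\bar x\in I$. Let $\psi$ be affine with
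$\psi(0)=x_0$ and $\psi(t_0)=\bar x$. For small $r>0$ put $z_s=X_s^*-\psi(s)$ and
$w_s=r^2-z_s^2$ on $[0,t_0]$. Until the first zero of $w$, the drift $\beta$ of $z$
is bounded, and $a=\gamma\sigma^2$ lies between two positive constants. The drift
of $e^{\nu s}w_s^2$ is
\[
e^{\nu s}\big[\nu w_s^2-(6a_s+4\beta_sz_s)w_s+4a_sr^2\big],
\]
which is nonnegative up to that time if $\nu$ is large. Stopping at the first zero
of $w$, we find
\begin{equation}\label{supp}
P(|X_{t_0}^*-\bar x|<r)\ge e^{-\nu t_0}>0.
\end{equation}
Together with (A3) and continuity, this also gives
\begin{equation}\label{maxs}
\max_{v\in U}|\sigma(s,x,v)|\ge c(x)\quad\text{on }[0,T]\times I.
\end{equation}

Step 2: The supersolution inequality holds with a non-degenerate control value.

Let $\phi\in C^{1,2}$, and let $V-\phi$ have a local minimum, equal to zero, at
$(t_0,\bar x)\in(0,T)\times I$. We claim that, at this point,
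\begin{equation}\label{super}
\phi_t+\tG(F(t_0,\bar x,\phi,\phi_x,\phi_{xx},v))\le0
\quad\text{for some $v\in U$ with }|\sigma(t_0,\bar x,v)|\ge c(\bar x).
\end{equation}
We may assume that the minimum is strict and that $\phi$ has compact support.
Suppose that (\ref{super}) fails. Since $U$ is compact, there is a closed square
$S\subset(0,T)\times I$ centred at $(t_0,\bar x)$ such that
$\phi_t+\tG(F(s,x,\phi,\phi_x,\phi_{xx},v))>0$ whenever $(s,x)\in S$ and
$|\sigma(s,x,v)|\ge c(x)$. Taking $S$ small, we also have $V-\phi\ge\delta>0$ on
$\partial S$.

Apply (\ref{key}) at the initial time $t_0$, with some $P\in\tilde\cP_{t_0}^*$,
with $\zeta=0$, and with $\tau$ the first exit time of $(s,X_s^*)$ from the
interior $S^\circ$. By (A3), $\pi\le0$ a.e. before $\tau$. Hence
\[
(\phi-V)(t_0,X_{t_0}^*)=R_{t_0}^\phi\le-\delta e^{-L\bar\sigma^2T}
\quad P\text{-a.s. on }\{(t_0,X_{t_0}^*)\in S^\circ\}.
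\]
This contradicts (\ref{supp}), because $\phi-V$ is continuous and vanishes at
$(t_0,\bar x)$.

\medskip
Step 3: $V$ solves a uniformly parabolic equation.

Let $J\subset I$ be a compact interval and $\kappa=\frac12\min_Jc^2$. Let $K_0$ be
a common Lipschitz constant of the functions $V(s,\cdot)$ on $J$, and write
$\hat p=(-K_0)\vee p\wedge K_0$. For $x\in J$ define
\[
\mathcal H(s,x,p,a)=\min_{v\in U}F(s,x,V(s,x),\hat p,a,v),\qquad
\mathcal H^\sharp(s,x,p,a)=\sup_{\beta\ge0}\{\mathcal H(s,x,p,a-\beta)+\kappa\beta\}.
\]
(A similar envelope is used for another purpose in \cite{CST}.) If
$\sigma^2(s,x,v)\ge2\kappa$, the expression in braces is at most
$F(s,x,V,\hat p,a,v)-\kappa\beta$. This has two consequences. First,
\begin{equation}\label{sand}
\mathcal H\le\mathcal H^\sharp\le F(s,x,V,\hat p,a,v)
\quad\text{whenever }|\sigma(s,x,v)|\ge c(x).
\end{equation}
Second, by (\ref{maxs}), the supremum may be restricted to $\beta\le C(1+|a|)$.
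Moreover, replacing $\beta$ by $\beta+\delta$ shows that $\mathcal H^\sharp$
increases by at least $\kappa\delta$ when $a$ increases by $\delta$. It follows that
$\Psi=\tG\circ\mathcal H^\sharp$ is continuous and that, for some $0<\lambda\le K$,
\begin{equation}\label{struct}
\begin{gathered}
\lambda\delta\le\Psi(s,x,p,a+\delta)-\Psi(s,x,p,a)\le K\delta\quad(\delta\ge0),
\qquad|\Psi(s,x,p,0)|\le K,\\
|\Psi(s,x,p,a)-\Psi(s,x',p',a)|\le K(1+|a|)|x-x'|+K|p-p'|.
\end{gathered}
\end{equation}
A test function touching $V$ in $(0,T)\times J^\circ$ satisfies $|\phi_x|\le K_0$ at
the contact point. Thus Theorem \ref{dpp}(iii), (\ref{super}) and (\ref{sand}) show
that $V$ is a viscosity solution of
\begin{equation}\label{up}
V_t+\Psi(s,x,V_x,V_{xx})=0\quad\text{in }(0,T)\times J^\circ.
\end{equation}
Proposition \ref{pde} in the appendix now gives (i), except for the continuity of
$V_x$ at time $T$.

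\medskip
Step 4: Continuity of $V_x$ at time $T$.

Let $s=T-r^2$, $x\in J$ and $X=X^{s,x,u}$. For each $\epsilon>0$ we have
$|\Phi(x')-\Phi(x)-\Phi_x(x)(x'-x)|\le\epsilon|x'-x|+C_\epsilon|x'-x|^2$ for all
$x'\in\R$. Also $\Phi(x)=\tE_s[\Phi(x)+\Phi_x(x)\int_s^T\sigma\,dB]$ and
$\hE_s[|X_T-x|^2]\le Cr^2$. So (\ref{dom2}) gives
$|Y_s^{s,x,u}-\Phi(x)|\le C\epsilon r+C_\epsilon r^2$, uniformly in $u$. Therefore
\begin{equation}\label{small}
\sup_{x\in J}|V(T-r^2,x)-\Phi(x)|=o(r).
\end{equation}
By (\ref{struct}) and (\ref{up}), $-V_t=aV_{xx}+f$ with measurable
$a\in[\lambda,K]$ and $|f|\le K$. Let $x$ range over a compact subset of $J^\circ$
and let $r$ be small. The function $z(s,y)=V_x(T-r^2s,x+ry)$ is bounded by $K_0$ and
is a weak solution of $z_s=(az_y+rf)_y$ on $(0,2)\times(-2,2)$. Estimate (\ref{DG})
in the appendix gives $|z(1,y)-z(1,0)|\le C|y|^\alpha$ for $|y|\le1$. Averaging over
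$y\in[0,\delta]$, where $\delta\le1$, we get
\[
\Big|V_x(T-r^2,x)-\frac{V(T-r^2,x+r\delta)-V(T-r^2,x)}{r\delta}\Big|\le C\delta^\alpha.
\]
For fixed $\delta$, the quotient tends to $\Phi_x(x)$ uniformly as $r\to0$, by
(\ref{small}). Letting $\delta\to0$ completes the proof of (i).

\medskip
Step 5: Localization.

Choose compact intervals $J_k\uparrow I$ with $x_0\in J_k\subset J_{k+1}^\circ$. For
large $k$ put $\tau_k=\inf\{s:X_s^*\notin J_k^\circ\}\wedge(T-1/k)$. Let
$\chi_k:\R\to[0,1]$ be Lipschitz, equal to $0$ on $J_{k-1}$ and to $1$ outside
$J_k^\circ$. The variables $\sup_s\chi_k(X_s^*)$ belong to $L_G^1$, being limits of
maxima over finite sets of times. By (A3) they decrease to $0$ under each
$Q\in\cP$. Dini's theorem on $\cP$ then yields
\begin{equation}\label{loc}
\sup_{Q\in\cP}E_Q[T-\tau_k]\to0.
\end{equation}
Up to $\tau_k$, $X^*$ is a one-dimensional It\^o process with bounded coefficients
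and diffusion coefficient bounded away from zero. Krylov's estimate
\cite[Section 2.2]{Kry} gives
\begin{equation}\label{kry}
\sup_{Q\in\cP}E_Q\int_0^{\tau_k}|f(s,X_s^*)|ds\le C_k\|f\|_{L^2([0,T]\times J_k)}.
\end{equation}
Consequently, if uniformly bounded Borel functions $f_n$ converge to $f$ a.e. on
$[0,T]\times I$, then
\begin{equation}\label{kry2}
\sup_{Q\in\cP}E_Q\int_0^T|f_n-f|(s,X_s^*)ds\to0.
\end{equation}
In particular, as in \cite{HWZ}, $f(\cdot,X^*)\in M_G^1(0,T)$ for every bounded
Borel $f$. Put $\Sigma_s=\bar F(s,X_s^*,u_s^*)-\mu(s,X_s^*)\ge0$. Cutting off in
$(s,x)$ and using (\ref{loc}), we see that $\Sigma\wedge1\in M_G^1(0,T)$.

\medskip
Step 6: $\bar\cP(t,P)$ is nonempty.

Return to the $t$ and $P$ of the statement. Let $\mathcal T_1$ be the set of all
$Q\in\cP(t,P)$ satisfying (\ref{R2}). It is convex and weakly compact, since
(\ref{R2}) means $E_Q\int_t^T(|R_s|\wedge1+\Sigma_s\wedge1)ds=0$.

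Fix $\zeta\in M_G^0(t,T)$ with $|\zeta|\le1$. Let $\underline\Gamma_k(a)$ and
$\overline\Gamma_k(a)$ be the infimum and supremum of $2(\tG(a')-\tG(a))/(a'-a)$
over $0<|a'-a|\le1/k$. Writing $\mu_s=\mu(s,X_s^*)$, put
\[
\theta_s(\zeta)=\zeta_s^+(\gamma_s-\underline\Gamma(\mu_s))
+\zeta_s^-(\overline\Gamma(\mu_s)-\gamma_s),
\]
and define $\theta^k$ in the same way from $\underline\Gamma_k,\overline\Gamma_k$.

Apply (\ref{key}) with $\zeta/k$ in place of $\zeta$, and with a function $\phi$
that equals $V$ near $[0,T-1/k]\times J_k$. Call the resulting measure $Q_k$. For
$t\le s<\tau_k$, the equation $V_t=-\tG(\mu)$ and (\ref{dom}) give
\[
2k\pi_s=\zeta_s\gamma_s-2k\big[\tG(\mu_s+\Sigma_s+\zeta_s/k)-\tG(\mu_s)\big]
\le\theta_s^k-k\us^2\Sigma_s.
\]
Take $\tau=t\vee(s\wedge\tau_k)$ in (\ref{key}) and integrate over $\{\tau_k>t\}$.
Since $R_t=0$ and $R\le0$, we obtain, for each $s\in[t,T]$,
\begin{equation}\label{pen}
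0\le kE_{Q_k}\Big[2\Lambda_s|R_s|\one_{\{s<\tau_k\}}
+\us^2\int_t^s\Lambda_r\Sigma_r\one_{\{r<\tau_k\}}dr\Big]
\le E_{Q_k}\int_t^s\Lambda_r\theta_r^k\one_{\{r<\tau_k\}}dr.
\end{equation}
The right side is bounded in $k$. By (\ref{loc}), any weak limit point $Q$ of
$(Q_k)$ therefore lies in $\mathcal T_1$. By Step 5,
$\int_t^T\Lambda_r\theta_r(\zeta)dr\in L_G^1(\Omega_T)$. Taking $s=T$ in (\ref{pen})
and using (\ref{loc}) and (\ref{kry2}), we get
\begin{equation}\label{th}
E_Q\int_t^T\Lambda_r\theta_r(\zeta)dr\ge0.
\end{equation}

The function $\theta_r(\zeta)=\max_{a\in\Gamma(\mu_r)}(\gamma_r-a)\zeta_r$ is convex
in $\zeta$. By Theorem \ref{fan}, one $Q\in\mathcal T_1$ satisfies (\ref{th}) for all
$\zeta$ as above. By approximation under this $Q$, (\ref{th}) extends to all
progressive $\zeta$ with $|\zeta|\le1$. The choice
$\zeta=\one_{\{\gamma<\underline\Gamma(\mu)\}}-\one_{\{\gamma>\overline\Gamma(\mu)\}}$
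gives (\ref{R1}).

\medskip
Step 7: Identification of the adjoint processes.

By (i), for a.e. $s$ the functions $V_t(s,\cdot)$, $V_{xx}(s,\cdot)$ and
$\mu(s,\cdot)=\tG^{-1}(-V_t(s,\cdot))$ are locally absolutely continuous on $I$. The
derivative of such a function vanishes a.e. on the preimage of any null set, and
$\tG$ is differentiable outside a null set. So there is a null set
$\mathcal N\subset[0,T)\times I$ outside which the three functions are
differentiable in $x$, and either $\tG'(\mu)$ exists or $\mu_x=0$. In both cases,
$V_{tx}+\frac12a\mu_x=0$ for all $a\in\Gamma(\mu)$.

If $(s,x)\notin\mathcal N$ and $\bar F(s,x,v)=\mu(s,x)$, the nonnegative function
$\bar F(s,\cdot,v)-\mu(s,\cdot)$ vanishes at $x$ and is differentiable there. Hence
$\partial_x\bar F(s,x,v)=\mu_x(s,x)$. For every such $v$ and every
$a\in\Gamma(\mu(s,x))$, this gives
\begin{equation}\label{diff}
V_{tx}+a\big[\tfrac12\sigma^2V_{xxx}+hV_{xx}\big]
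=-a\big[(h_x+g_y)V_x+\sigma_x\sigma V_{xx}+g_x\big].
\end{equation}

Let $Q\in\bar\cP(t,P)$, and let $\tilde p,\tilde q$ be the expressions for $p,q$ in
(\ref{id}). Since $V_x$ is continuous and $V_{xx},V_{tx},V_{xxx}\in L^2_{loc}$, the
It\^o--Krylov formula \cite[Section 2.10]{Kry} applies to $V_x(s,X_s^*)$ up to
$\tau_k$. By (\ref{kry}), $(s,X_s^*)\notin\mathcal N$ holds $ds\otimes Q$-a.e. So
(\ref{R1}), (\ref{R2}) and (\ref{diff}) show that $(\tilde p,\tilde q)$ follows the
dynamics (\ref{adj}) with $dN=0$ on $[t,t\vee\tau_k]$.

We have $|\tilde p_s|\le C(1+|X_s^*|)$. It\^o's formula for $\tilde p^2$ then bounds
$E_Q\int_t^{t\vee\tau_k}\tilde q_s^2ds$ uniformly in $k$. By Step 4,
$\tilde p_s\to\Phi_x(X_T^*)$ as $s\to T$. Uniqueness for (\ref{adj}) now gives
(\ref{id}). Finally, $u_s^*$ minimizes $\bar F(s,X_s^*,\cdot)$ over the convex set
$U$, and the gradient of this function at $u_s^*$ is $2H_v(s)$. This proves
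(\ref{MP}), and with it (ii).

\medskip
Step 8: Proof of (iii).

Let $\ell(\gamma)=\sup_a\{\frac12\gamma a-\tG(a)\}\ge0$, and let $Q\in\cP(t,P)$
satisfy (\ref{R1}). Write $\bar F_s=\bar F(s,X_s^*,u_s^*)$. Convexity gives
$\ell(\gamma_s)=\frac12\gamma_s\bar F_s-\tG(\bar F_s)$. By It\^o's formula, on
$[t,T)$,
\begin{equation}\label{M0}
dM_s^0=\ell(\gamma_s)ds+[\tG(\bar F_s)-\tG(\mu_s)]ds+\sigma V_x\,dB_s.
\end{equation}
Both drift terms are nonnegative, and the stochastic integral is a square
integrable martingale. Hence both drift terms are $ds\otimes Q$-integrable on
$[t,T]$.

We claim that $\tE_s[\xi']-\int_t^s\ell(\gamma_r)dr$ is a $Q$-supermartingale for
every $\xi'\in L_G^1(\Omega_T)$. By density we may take $\xi'\in Lip(\Omega_T)$.
Between two consecutive dates of $\xi'$ we have $\tE_s[\xi']=u(s,B_s)$, where $u$
depends on the earlier values of $B$ as parameters. The function $u$ is bounded,
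Lipschitz in $x$, and a viscosity solution of $u_t+\tG(u_{xx})=0$. By Proposition
\ref{pde} it is $C^{1,2}$ before the later date. The drift of $u(s,B_s)$ is thus
$\frac12\gamma_su_{xx}-\tG(u_{xx})\le\ell(\gamma_s)$, which proves the claim.

With $\xi'=\xi_t^*$, the claim and (\ref{M0}) show that
$M^0-M^*-\int_t^\cdot[\tG(\bar F_r)-\tG(\mu_r)]dr$ is a $Q$-submartingale. By
Proposition \ref{disc},
\[
0\le E_Q\Big[\Lambda_sR_s-\int_t^s\Lambda_r[\tG(\bar F_r)-\tG(\mu_r)]dr\Big],
\qquad s\in[t,T].
\]
This forces (\ref{R2}). Then $M^*-\int_t^\cdot\ell(\gamma_r)dr$ is a $Q$-martingale,
and the claim gives $Q\in\cP^*(t,P)$.
\end{proof}

\begin{remark}
In \cite[Theorem 3.1]{LH2}, the reference probabilities are the worst-case measures
for $\frac12\int_0^T\bar F_s\dQ_s-\int_0^T\tG(\bar F_s)ds$. Taking $\xi'$ of the form
(\ref{mart}) shows that they satisfy (\ref{R1}). Under (A3), they are therefore all
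covered by Theorem \ref{main1}. The theorem in \cite{LH2} does not require (A3), so
neither result contains the other.
\end{remark}

We now drop (A3). Recall that $a\in D_x^{1,+}V(t,x)$ means
$V(t,x+\delta)\le V(t,x)+a\delta+o(|\delta|)$ as $\delta\to0$, and that
$D_x^{1,-}V(t,x)$ is defined by the opposite inequality. By convention,
$[a,a']=\emptyset$ if $a>a'$.

For non-convex $\tG$ we need a substitute for the worst-case property. Fix $t$ and
$P$. For $\eta\in Lip(\Omega_T)$, let $Y[\eta]$ solve the backward equation along
$(X^*,u^*)$ with terminal value $\Phi(X_T^*)+\eta$. Let $Lip_+(\Omega_t)$ consist of
the elements of $Lip(\Omega_t)$ with positive infimum. Put
\[
\rho(\eta)=\sup_{\eta'\in Lip(\Omega_T)}\
\limsup_{\varepsilon\in Lip_+(\Omega_t),\ \|\varepsilon\|_\infty\to0}
E_P\Big[\frac{Y_t[\varepsilon(\eta+\eta')]-Y_t[\varepsilon\eta']}{\varepsilon}\Big].
\]
By (\ref{stab}), $|\rho(\eta)|\le C\|\eta\|_\infty$. Rescaling and telescoping show
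that $\rho$ is sublinear. For $t=0$, it is the Michel--Penot derivative \cite{MPe}
of the cost with respect to the terminal payoff.

Let $\mathcal M(t,P)$ be the set of all $Q\in\cP(t,P)$ with the following
properties:
\begin{description}
\item[(M1)] $Y_s^*=V(s,X_s^*)$, $Q$-a.s., for every $s\in[t,T]$;
\item[(M2)] the MP holds on $[t,T]$ under $Q$;
\item[(M3)] $E_Q[\Lambda_T^*\eta]\le\rho(\eta)$ for every $\eta\in Lip(\Omega_T)$;
\item[(M4)] if $\tG$ is convex, $Q\in\cP^*(t,P)$.
\end{description}

\begin{theorem}\label{main2}
Let $\tG$ satisfy (\ref{dom}), let $u^*$ be optimal, and assume (A1)--(A2). Fix
$t\in[0,T]$ and $P\in\tilde\cP_t^*$.
\begin{description}
\item[(i)] There exist $Q^+,Q^-\in\mathcal M(t,P)$ such that, $P$-a.s.,
\begin{equation}\label{dini}
\limsup_{\delta\downarrow0}\frac{V(t,X_t^*\pm\delta)-V(t,X_t^*)}{\delta}
\le\pm p_t^{Q^\pm}.
\end{equation}
Consequently, $P$-a.s.,
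\begin{equation}\label{jets}
D_x^{1,-}V(t,X_t^*)\subseteq[p_t^{Q^-},p_t^{Q^+}],\qquad
[p_t^{Q^+},p_t^{Q^-}]\subseteq D_x^{1,+}V(t,X_t^*).
\end{equation}
\item[(ii)] Suppose also that $\tG$ and $\Phi$ are convex, $g$ is convex in
$(x,y,v)$, and $h,\sigma$ are affine in $(x,v)$. Then
$p_t^Q\in D_x^{1,-}V(t,X_t^*)$, $P$-a.s., for every $Q\in\mathcal M(t,P)$, and
\[
D_x^{1,-}V(t,X_t^*)=[p_t^{Q^-},p_t^{Q^+}],\quad P\text{-a.s.}
\]
\end{description}
\end{theorem}

\begin{proof}
Fix a sign $e\in\{1,-1\}$, and let $\Delta$ be the corresponding left side of
(\ref{dini}). Let $\mathcal T$ be the convex, weakly compact set of all
$Q\in\cP(t,P)$ satisfying (M1) and (M4). Let $\mathcal C$ be the convex set of
triples $(\varsigma,w,\eta)$, where $\varsigma\in Lip_+(\Omega_t)$,
$\eta\in Lip(\Omega_T)$, and $w=\beta(u-u^*)$ for some constant $\beta\ge0$ and some
$u\in\mathcal U[t,T]$. We proceed in five steps.

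\medskip
Step 1: Random increments that realize $\Delta$.

There are $\delta_k\in Lip_+(\Omega_t)$ with $\delta_k\le1/k$ and
\begin{equation}\label{real}
\delta_k^{-1}\big(V(t,X_t^*+e\delta_k)-V(t,X_t^*)\big)\to\Delta\quad\text{in }L^1(P).
\end{equation}
To see this, enumerate the rationals in $(0,1/k]$ and select the first whose
difference quotient is within $1/k$ of $\Delta$. One exists because $V$ is
continuous. The selection is $\cF_t$-measurable, so it is a limit in
$P$-probability of elements of $Lip_+(\Omega_t)$ bounded by $1/k$. All the quotients
are bounded by $C(1+|X_t^*|)$, and (\ref{real}) follows by dominated convergence.

\medskip
Step 2: Simultaneous perturbation of the state, the control and the payoff.

Fix $(\varsigma,w,\eta)\in\mathcal C$ and set $\varepsilon_k=\delta_k/\varsigma$. For
large $k$, the control $u^k=u^*+\varepsilon_kw$ belongs to $\mathcal U[t,T]$. Let
$X^k$ be its state process with $X_t^k=X_t^*+e\delta_k$, and let $M^k$ be the
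associated $\tE$-submartingale of Proposition \ref{sub}. Put
\[
Y^k=Y[\varepsilon_k\eta],\qquad R_s^k=V(s,X_s^k)-Y_s^k,\qquad
\tilde M_s^k=Y_s^k+\int_t^sg(r,X_r^*,Y_r^k,u_r^*)\dQ_r.
\]
Then $\tilde M^k$ is an $\tE$-martingale, and
$M^k-\tilde M^k=R^k+\int_t^\cdot(b^kR^k+f^k)\dQ$, where
\[
b_s^k=\int_0^1g_y(s,X_s^k,Y_s^k+\alpha R_s^k,u_s^k)d\alpha,\qquad
f_s^k=g(s,X_s^k,Y_s^k,u_s^k)-g(s,X_s^*,Y_s^k,u_s^*).
\]
Let $Q_k\in\cP(t,P)$ be given by Proposition \ref{lin} for $M^k$ and $\tilde M^k$,
using its stronger form if $\tG$ is convex. Apply Proposition \ref{disc} and divide
by the $\cF_t$-measurable variable $\varepsilon_k$. This gives
\begin{equation}\label{pre}
E_P[\varepsilon_k^{-1}R_t^k]\le E_{Q_k}[\Xi_k],\qquad
\Xi_k=\Lambda_T^{b^k}\Big(\frac{\Phi(X_T^k)-\Phi(X_T^*)}{\varepsilon_k}-\eta\Big)
+\int_t^T\Lambda_s^{b^k}\frac{f_s^k}{\varepsilon_k}\dQ_s.
\end{equation}
Since $P\in\tilde\cP_t^*$, we have
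$R_t^k=[V(t,X_t^*+e\delta_k)-V(t,X_t^*)]-[Y_t^k-Y_t^*]$, $P$-a.s. By (\ref{real}) and
the definition of $\rho$ with $\eta'=0$,
\begin{equation}\label{left}
\liminf_{k\to\infty}E_P[\varepsilon_k^{-1}R_t^k]\ge E_P[\varsigma\Delta]-\rho(\eta).
\end{equation}

Step 3: Passage to the limit.

Let $\hat X$ solve (\ref{var}) with $\hat X_t=e\varsigma$. Since $\varepsilon_k$ is
$\cF_t$-measurable, $\hat X^k=(X^k-X^*)/\varepsilon_k$ solves the same equation, with
each derivative of $h$ and $\sigma$ averaged over the segment from $(X^*,u^*)$ to
$(X^k,u^k)$. These averages are bounded, so all moments of $\hat X^k$ are bounded in
$k$. Together with (\ref{stab}) and Theorem \ref{dpp}(i), this shows that
$(X_s^k,Y_s^k,R_s^k,u_s^k)\to(X_s^*,Y_s^*,R_s,u_s^*)$ in the norm $\hE[|\cdot|]$,
uniformly in $s$.

The derivatives of the coefficients are uniformly continuous on compact sets and
grow at most linearly in $x$. By Markov's inequality and the moment bounds, all the
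averaged derivatives, including $b^k$ and those arising from $f^k$ and $\Phi$,
converge in $M_G^4$ (in $L_G^4$ for $\Phi_x$). Gronwall's lemma then gives
$\sup_s\hE[|\hat X_s^k-\hat X_s|^2]\to0$. By H\"older's inequality, $\Xi_k$ converges
in $L_G^1$ to
\[
\Xi(\varsigma,w,\eta)=\Lambda_T\big(\Phi_x(X_T^*)\hat X_T-\eta\big)
+\int_t^T\Lambda_s[g_x(s)\hat X_s+g_v(s)w_s]\dQ_s .
\]

Let $Q$ be a weak limit point of $(Q_k)$. Since $M_s^k\to M_s^0$ and
$\tilde M_s^k\to M_s^*$ in $L_G^1$, inequality (\ref{test}) passes to the limit. So
$M^0-M^*$ is a $Q$-submartingale, and Proposition \ref{sub}(ii) gives (M1). If $\tG$
is convex, we get in the same way
$E_Q[M_T^0-\xi'|\cF_t]\ge M_t^0-\tE_t[\xi']$ for all $\xi'\in L_G^1(\Omega_T)$. By
(M1), $M^0=M^*$ under $Q$, so this is (M4). Thus $Q\in\mathcal T$, and (\ref{pre})
and (\ref{left}) yield
\begin{equation}\label{vi}
E_Q[\Xi(\varsigma,w,\eta)]+\rho(\eta)-E_P[\varsigma\Delta]\ge0.
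\end{equation}

Step 4: Proof of (i).

The left side of (\ref{vi}) is convex in $(\varsigma,w,\eta)$, because $\Xi$ is
linear and $\rho$ is sublinear. By Theorem \ref{fan}, one $Q\in\mathcal T$ satisfies
(\ref{vi}) on all of $\mathcal C$. Under this measure $\Lambda=\Lambda^*$, by (M1).
So (\ref{dual}) turns (\ref{vi}) into
\[
E_P[\varsigma(ep_t^Q-\Delta)]+E_Q\int_t^T\Lambda_s^*H_v(s)w_s\dQ_s
+\rho(\eta)-E_Q[\Lambda_T^*\eta]\ge0.
\]
Taking $w=0$ and $\eta=0$ gives $\Delta\le ep_t^Q$, $P$-a.s. Taking $w=0$ and
constants $\varsigma\downarrow0$ gives (M3). Taking $\eta=0$ and
$\varsigma\downarrow0$ gives
$E_Q\int_t^T\Lambda_s^*H_v(s)(u_s-u_s^*)\dQ_s\ge0$ for all $u\in\mathcal U[t,T]$.

The last inequality extends to every progressive $U$-valued $u$: approximate $u$
under $Q$ by step processes and project them onto $U$. For $v$ in a countable dense
subset of $U$, choose $u=v$ on $\{H_v(v-u^*)<0\}$ and $u=u^*$ elsewhere. This gives
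(M2). We have proved (\ref{dini}), with $Q^\pm$ the measures obtained for $e=\pm1$.

If $a\in D_x^{1,-}V(t,X_t^*)$, the left side of (\ref{dini}) is at least $\pm a$, so
$p_t^{Q^-}\le a\le p_t^{Q^+}$. If $p_t^{Q^+}\le a\le p_t^{Q^-}$, it is at most
$\pm a$, so $a\in D_x^{1,+}V(t,X_t^*)$. This proves (\ref{jets}).

\medskip
Step 5: Proof of (ii).

Let $Q\in\mathcal M(t,P)$ and $(X,Y)=(X^{t,x,u},Y^{t,x,u})$, and consider the
$\tE$-martingale $M_s'=Y_s+\int_t^sg(r,X_r,Y_r,u_r)\dQ_r$. For $t\le s\le r$,
Proposition \ref{worst} gives $Q\in\cP^*_{\xi_t^*}(s,Q)$. Use the defining inequality
with $\xi'=\xi_t^*-M_r^*+M_r'$, for which $\tE_s[\xi']=M_s'$. It shows that $M^*-M'$
is a $Q$-submartingale.

Since $h$ and $\sigma$ are affine, $\hat X=X-X^*$ solves (\ref{var}) with $w=u-u^*$.
By convexity, $\Phi(X_T^*)-\Phi(X_T)\le-\Phi_x(X_T^*)\hat X_T$ and
\[
g(s,X_s^*,Y_s^*,u_s^*)-g(s,X_s,Y_s,u_s)
\le g_y(s)(Y_s^*-Y_s)-g_x(s)\hat X_s-g_v(s)w_s.
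\]
Proposition \ref{disc} with $b=g_y(\cdot)$, followed by (\ref{dual}) and (M2), gives
$Y_t^*-Y_t\le-p_t^Q(x-X_t^*)$. Take the infimum along a minimizing sequence of
controls. We obtain
\[
V(t,x)\ge V(t,X_t^*)+p_t^Q(x-X_t^*),\quad P\text{-a.s.},
\]
first for all rational $x$, and then for all $x$ by continuity. So
$p_t^Q\in D_x^{1,-}V(t,X_t^*)$. This convex set contains $p_t^{Q^-}$ and
$p_t^{Q^+}$, and the equality follows from (\ref{jets}).
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main2}, both statements in (\ref{old}) hold
with $\underline p_t$ and $\bar p_t$ replaced by the essential infimum and supremum of
$p_t^Q$ over $Q\in\mathcal M(t,P)$. If $\tG$ is convex, the new interval is contained
in $[\underline p_t,\bar p_t]$.
\end{corollary}

\begin{proof}
Both $p_t^{Q^+}$ and $p_t^{Q^-}$ lie between the new bounds. Apply (\ref{jets}) and
(M4).
\end{proof}

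\begin{remark}
For $t=0$, Theorem \ref{main2} gives an MP for every dominated $\tG$. Suppose that
$\eta\mapsto Y_0[\eta]$ is G\^ateaux differentiable at $0$. Then $\rho$ is linear, so
(M3) determines the measure $\Lambda_T^*dQ$, and hence $Q$. In this case $Q^+=Q^-=Q$
and $D_x^{1,-}V(0,x_0)\subseteq\{p_0^Q\}\subseteq D_x^{1,+}V(0,x_0)$.
\end{remark}

The first example shows that the improvement on (\ref{old}) is strict, even for
smooth data and $\sigma=1$.

\begin{example}\label{ex1}
Let $\tG=G$ with $\us<\bar\sigma$. Take $T=2$, $x_0=0$, $U=[-2,2]$, $h=\Phi=0$,
$\sigma=1$ and $g=1+(\sin x-v)^2$. Since $g\ge1$, with equality for $u_s=\sin X_s$,
we have $V(t,x)=\bar\sigma^2(2-t)$. Put
\[
u_s^*=\sin B_s-\vartheta\one_{[1,2]}(s),\qquad
\vartheta=(1-\langle B\rangle_1/\bar\sigma^2)^{1/2}.
\]
For $t\le1$,
\[
Y_t^*=\hE_t\big[\langle B\rangle_1-\langle B\rangle_t+(1+\vartheta^2)\bar\sigma^2\big]
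=2\bar\sigma^2-\langle B\rangle_t.
\]
So $u^*$ is optimal, and $P\in\tilde\cP_t^*$ if and only if $\gamma=\bar\sigma^2$ on
$[0,t]$ under $P$. Fix $t<1$ and such a $P$. Then $\cP^*(t,P)$ consists of the
continuations with $\gamma=\bar\sigma^2$ on $[1,2]$, and for these
\[
p_t^Q=2\bar\sigma^2E_Q\Big[\vartheta\int_1^2\cos B_s\,ds\Big|\cF_t\Big].
\]
If $\gamma=\bar\sigma^2$ on $[t,1]$, then $p_t^Q=0$. If $\gamma=\us^2$ on $[t,1]$,
then $\vartheta$ is a positive constant and $p_t^Q$ is a positive multiple of
$\cos B_t$. Hence $\underline p_t<\bar p_t$, $P$-a.s., and (\ref{old}) says nothing
about the super-jet. On the other hand, (M1) at $s=1$ forces $\vartheta=0$. So
$p_t^Q=0$ for all $Q\in\mathcal M(t,P)$, and Theorem \ref{main2} gives
$D_x^{1,-}V(t,X_t^*)\subseteq\{0\}\subseteq D_x^{1,+}V(t,X_t^*)$.
\end{example}

The second shows that (A3) cannot be omitted from Theorem \ref{main1}.

\begin{example}\label{ex2}
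Let $\tG=G$ with $\us<\bar\sigma$, and take $x_0=0$, $h=\sigma=\Phi=0$ and $g=vx$.
Every control is optimal, and $X^*=Y^*=0$. If $U=\{1\}$, then $V(t,x)=2(T-t)G(x)$ is
not differentiable at $X_t^*$ for $t<T$. If $U=[\bar\sigma^{-2},\us^{-2}]$, then
$V(t,x)=(T-t)x$ is smooth, $\bar F(s,0,v)=0$, and every $Q\in\cP$ satisfies
(\ref{R1}) and (\ref{R2}). But for $u^*=\bar\sigma^{-2}$ and $\gamma=\us^2$ we have
$p_0^Q=T\us^2/\bar\sigma^2\ne V_x(0,0)$, so (\ref{id}) fails.
\end{example}

\section*{Appendix}
\stepcounter{section}

Regularity in one space variable without convexity is due to Kruzhkov \cite{Kru}. We
prove the version needed above, in which the solution is a viscosity solution and the
operator is only continuous in time.

We use the De Giorgi--Nash--Moser estimate \cite[Chapter III, Theorems 8.1 and
10.1]{LSU}. Let $\cO_2\Subset\cO_1$ be open rectangles, and let $a\in[\lambda,K]$ and
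$|b|,|f|\le2K$ be measurable. If $z$, with $z,z_x\in L^2_{loc}(\cO_1)$, is a weak
solution of $z_t=(az_x+bz+f)_x$, then
\begin{equation}\label{DG}
\|z\|_{C^\alpha(\cO_2)}\le C(1+\|z\|_{L^2(\cO_1)}),
\end{equation}
where $\alpha>0$ and $C$ depend only on $\lambda$, $K$ and the rectangles. We write
$W_2^{1,2}$ for the space of $u$ with $u,u_t,u_x,u_{xx}\in L^2$. On a rectangle it
embeds into a space of H\"older continuous functions.

\begin{proposition}\label{pde}
Let $J$ be a compact interval, and let $\Psi:[0,T]\times J\times\R^2\to\R$ be
continuous and satisfy (\ref{struct}). Let $W\in C([0,T]\times J)$ be a viscosity
solution of $W_t+\Psi(t,x,W_x,W_{xx})=0$ in $(0,T)\times J^\circ$. Then
$W\in C^{1,2}([0,T)\times J^\circ)$ and
$W_{tx},W_{xxx}\in L^2_{loc}([0,T)\times J^\circ)$.
\end{proposition}

\begin{proof}
Reverse time, so that the equation reads $W_t=\Psi(t,x,W_x,W_{xx})$. Extend $\Psi$ to
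$t\in[T,T+1]$ by its values at $T$, and put $\cO=(0,T+1)\times J^\circ$.

\medskip
Step 1: Strong solutions with polynomial boundary data $\psi$.

We use a contraction argument of Cordes--Campanato type. For $f\in L^2(\cO)$, let
$z\in W_2^{1,2}(\cO)$ solve $z_t-Kz_{xx}=f$ and vanish on the parabolic boundary. Let
$\|\cdot\|$ be the $L^2(\cO)$ norm with weight $e^{-2\nu t}$. Multiplying the equation
by $-e^{-2\nu t}z_{xx}$ gives $K\|z_{xx}\|^2+\nu\|z_x\|^2\le\|f\|\,\|z_{xx}\|$. Hence
$\|z_{xx}\|\le\|f\|/K$ and $\|z_x\|\le\|f\|/\sqrt{K\nu}$. By (\ref{struct}), the map
\[
f\mapsto\Psi(t,x,\psi_x+z_x,\psi_{xx}+z_{xx})-\psi_t-Kz_{xx}
\]
has Lipschitz constant at most $1-\lambda/K+\sqrt{K/\nu}$, which is less than $1$ for
large $\nu$. Its fixed point gives $u=\psi+z\in W_2^{1,2}(\cO)$ with
$u_t=\Psi(t,x,u_x,u_{xx})$ a.e.

\medskip
Step 2: A linear estimate.

Let $\cO_2\Subset\cO_1$, and let $w\in W_2^{1,2}(\cO_1)$ satisfy
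$|w_t-aw_{xx}|\le K|w_x|+|f|$ with $a\in[\lambda,K]$. Take
$\chi\in C_c^\infty(\cO_1)$ with $0\le\chi\le1$ and $\chi=1$ on $\cO_2$. Integration
by parts and density give
\[
\int\chi^4w_tw_{xx}=2\int\chi^3\chi_tw_x^2-4\int\chi^3\chi_xw_tw_x,\qquad
\int\chi^2w_x^2=-\int\chi^2ww_{xx}+\frac12\int(\chi^2)_{xx}w^2.
\]
By Young's inequality and the assumption on $w$, the first identity yields
$\int\chi^4w_{xx}^2\le C\int(\chi^2w_x^2+f^2)$. The second yields
$\int\chi^2w_x^2\le\epsilon\int\chi^4w_{xx}^2+C_\epsilon\int w^2$. Therefore
\begin{equation}\label{L2}
\|w\|_{W_2^{1,2}(\cO_2)}\le C(\|w\|_{L^2(\cO_1)}+\|f\|_{L^2(\cO_1)}).
\end{equation}

Step 3: Interior regularity of $u$.

By (\ref{struct}), estimate (\ref{L2}) applies to $u$ with $f=K$. It also applies to
the difference quotients $w=(u(t,x+\delta)-u(t,x))/\delta$, because
\[
|w_t-aw_{xx}|\le K|w_x|+K(1+|u_{xx}|)\quad\text{for some }a\in[\lambda,K].
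\]
Hence $u$ and $u_x$ are bounded in $W_2^{1,2}$ on every rectangle compactly contained
in $\cO$, by $C(1+\sup|u|)$.

Let $\delta\to0$ along a sequence for which $w_t,w_x,w_{xx}$ converge a.e. For
$z=u_{xx}$, the last display becomes $u_{tx}=az_x+bz+f$, with measurable
$a\in[\lambda,K]$, $|b|\le2K$ and $|f|\le K$. Thus $z_t=(az_x+bz+f)_x$ in the weak
sense, and (\ref{DG}) applies. So $u$, $u_x$ and $u_{xx}$ have local H\"older norms
bounded by $C(1+\sup|u|)$. By the equation, $u\in C^{1,2}(\cO)$.

\medskip
Step 4: Approximation of $W$.

Choose polynomials $\psi_k$ converging to $W(t\wedge T,x)$ uniformly on $\bar\cO$, and
let $u_k$ be the corresponding solutions. Since $|\Psi(t,x,p,0)|\le K$, the classical
maximum principle gives $\sup|u_k|\le\sup|\psi_k|+K(T+1)$.

Since $u_k$ is a classical solution and $W$ is a viscosity solution, neither of the
functions $\pm(W-u_k)-\epsilon/(T-t)$, $\epsilon>0$, has a local maximum in
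$(0,T)\times J^\circ$. So $|W-u_k|$ is bounded on $[0,T]\times J$ by its supremum on
the parabolic boundary, which tends to $0$. By Step 3, the Arzel\`a--Ascoli theorem
and weak compactness, a subsequence of $(u_k)$ converges to some $u\in C^{1,2}(\cO)$
with $u_{tx},u_{xxx}\in L^2_{loc}(\cO)$. This limit equals $W$ on
$(0,T]\times J^\circ$. Reversing time again gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CST} P. Cheridito, H. M. Soner, N. Touzi, The multi-dimensional
super-replication problem under gamma constraints, Ann. Inst. H. Poincar\'e Anal.
Non Lin\'eaire 22 (2005), 633--666.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a
sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34
(2011), 139--161.

\bibitem{EH} N. El Karoui, S. Huang, A general result of existence and uniqueness of
backward stochastic differential equations, in: Backward Stochastic Differential
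Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, 27--36.

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive
optimal control problem under volatility ambiguity, SIAM J. Control Optim. 54 (2016),
918--945.

\bibitem{HJL} M. Hu, S. Ji, X. Li, Dynamic programming principle and
Hamilton-Jacobi-Bellman equation under nonlinear expectation, ESAIM Control Optim.
Calc. Var. 28 (2022), article 25.

\bibitem{HJX} M. Hu, S. Ji, X. Xue, Stochastic maximum principle, dynamic programming
principle, and their relationship for fully coupled forward-backward stochastic
controlled systems, ESAIM Control Optim. Calc. Var. 26 (2020), article 81.

\bibitem{HWZ} M. Hu, F. Wang, G. Zheng, Quasi-continuous random variables and
processes under the $G$-expectation framework, Stochastic Process. Appl. 126 (2016),
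2367--2387.

\bibitem{Kru} S. N. Kruzhkov, Nonlinear parabolic equations with two independent
variables, Trudy Moskov. Mat. Obshch. 16 (1967), 329--346.

\bibitem{Kry} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, Linear and
Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.

\bibitem{Li} X. Li, Relationship between MP and DPP for stochastic recursive optimal
control problem under volatility uncertainty, arXiv:2210.05213.

\bibitem{LH1} X. Li, M. Hu, Maximum principle for stochastic optimal control problem
under convex expectation, arXiv:2408.10587.

\bibitem{LH2} X. Li, M. Hu, Relationship between stochastic maximum principle and
dynamic programming principle under convex expectation, arXiv:2409.10987.

\bibitem{LH3} X. Li, M. Hu, Necessary and sufficient conditions for optimal control of
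coupled forward-backward stochastic control systems driven by $G$-Brownian motion,
arXiv:2610.29494.

\bibitem{MPe} P. Michel, J.-P. Penot, Calcul sous-diff\'erentiel pour des fonctions
lipschitziennes et non lipschitziennes, C. R. Acad. Sci. Paris S\'er. I Math. 298
(1984), 269--272.

\bibitem{NSW} T. Nie, J. Shi, Z. Wu, Connection between MP and DPP for stochastic
recursive optimal control problems: viscosity solution framework in the general case,
SIAM J. Control Optim. 55 (2017), 3258--3294.

\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under
Uncertainty, Springer, 2019.

\bibitem{YZ} J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB
Equations, Springer, 1999.

\end{thebibliography}

\end{document}
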